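# Polynomial Time Decentralized Stabilization through Quantitative Regularity of Random Feedbacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random linear feedback makes a stabilizable system regular with probability one. Facts of this kind underlie both adaptive stabilization and decentralized control, but they give no bound on time or cost. We prove quantitative versions for feedbacks of any sparsity pattern. For unrestricted state or output feedback, the resulting bounds on eigenvalue gaps and condition numbers are polynomial.

Our main result concerns an unknown system operated by anonymous stations that see only their own noisy outputs and cannot communicate. They learn stabilizing linear periodic controllers in a number of steps polynomial in the dimensions and in the logarithm of the inverse failure probability. The transient and the final gain are bounded by a power of the system's norm and inverse distance to the decentrally unstabilizable systems, with an exponent polynomial in the same quantities. Conversely, the inverse distance is a lower bound on the gain of every decentralized controller, even a nonlinear one that knows the system.

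## I. Introduction

We ask how long it takes, and how much it costs, to stabilize the system

$$x(t+1)=Ax(t)+\sum_{i=1}^N B_iu_i(t)+w(t+1),\qquad y_i(t)=C_ix(t)+v_i(t). \tag{1}$$

Here $x(t)\in\mathbb R^p$ is the state, and $w,v$ are noise sequences. Station $i$ chooses $u_i$ and observes $y_i$ only. All matrices are *unknown*. The stations exchange no messages, have no identifiers, and do not know $N$.

For one station that observes the state exactly, Faradonbeh, Tewari and Michailidis [1] showed that stabilizability suffices for finite time stabilization. Their key step is that a random feedback almost surely makes the closed loop *regular*: each explosive eigenvalue has a one dimensional eigenspace. Their running time depends on eigenvalue gaps of this random matrix, which are not bounded in [1], and noisy observations are left open. Chen and Hazan [2] obtained explicit bounds for controllable, fully observed systems, and proved that a cost exponential in the dimension is unavoidable. For networks, Yu, Ho and Wierman [3] use communication, exact local states, a known topology, and a known convex set of controllable models. Classical adaptive schemes are asymptotic. They search through controllers [4], or restrict the interconnections [5].

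For *known* systems, decentralized stabilizability is well understood. The obstruction for time invariant linear controllers is an unstable fixed mode [6]–[8]. Periodic controllers remove some of these [9], [10], and only the *quotient* fixed modes resist every controller [11]. Constructive proofs [12], an interpretation through network coding [13], and measures of nearness to a fixed mode [14] are available. This theory rests on exact rank conditions and generic choices. We know of no singly exponential bound in it on the gain in terms of such a measure, and of no bound on learning time.

We establish three results. Let $n$ bound the dimensions, and let $\Gamma$ bound the norm of the system, the noise, and the inverse distance $1/\mu$ to decentralized unstabilizability.

- With probability at least $1-2^{-n}$, the stations learn stabilizing controllers in $10^3n^7$ steps. The transient and the gain are at most $\Gamma^{n^{O(1)}}$ (Theorem 2).
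- Every decentralized controller has gain at least $1/\mu$. So nonlinearity and knowledge of the system improve the logarithm of the gain by at most a polynomial factor, up to the dependence on the norm (Corollary 1).
- An unrestricted random feedback yields polynomial eigenvalue gaps and condition numbers (Theorem 1). This quantifies [1, Lemma 2] and [15]. It also extends pseudospectral shattering, known for entrywise perturbations [16]–[18], to perturbations that may have rank one.

The proofs have to overcome the following difficulties.

1. Each unstable mode must be both visible and movable at a single station, by a definite amount. Treating the feedback gains one at a time loses a power at each step, which leads to doubly exponential bounds.
2. A station that cancels one mode excites others that it cannot see, and other stations may feed them back. The classical remedy uses the graph of nonzero transfer functions [7], [11]. That graph is discontinuous in the system and cannot be recovered from noisy data.
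3. Anonymous stations disturb each other's experiments, and may cancel the same mode twice.

Section II formulates the problem. Section III studies random feedbacks, and Section IV describes what a station can identify alone. Section V presents Algorithm 1 and its guarantee.

### A. Notation

We write $\|\cdot\|$ for Euclidean and operator norms, $M'$ for the transpose, $\sigma_k(M)$ for the $k$-th largest singular value, and $|\lambda_{\max}(M)|$ for the spectral radius. The spectral projector of a simple eigenvalue $\lambda$ is $E_\lambda$, so $\|E_\lambda\|$ is its condition number.

For a polynomial $f$, $\|f\|_1$ is the sum of the moduli of its coefficients. If $f$ is monic of degree $k$ and $|f(z)|\le\tau^k$, then $f$ has a root within $\tau$ of $z$. We also use

$$\|f\|_1\|\tilde f\|_1\le 2^{\deg f+\deg\tilde f}\|f\tilde f\|_1,\qquad |f(z)|\ge\|f\|_1\Big(\frac{\tau}{2+|z|}\Big)^{\deg f}. \tag{2}$$

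The first inequality is Mahler's [19]. The second holds if $\tau\le1$ and every root $z_i$ has $|z-z_i|\ge\tau$, because then $1+|z_i|\le|z-z_i|(2+|z|)/\tau$.

## II. Problem Formulation

Stack the $B_i$ into $B$ and the $C_i$ into $C$, and put $\theta=\begin{bmatrix}A&B\\C&0\end{bmatrix}$. Every station has at least one input and one output.

A *decentralized policy* chooses $u_i(t)$ as a function of $y_i(0),\dots,y_i(t)$. Its *gain* is the least $\mathcal J$ such that, for all horizons $k$, initial states and noise sequences,

$$\sum_{t=0}^k\big(\|x(t)\|^2+\|u(t)\|^2\big)\le\mathcal J^2\Big(\|x(0)\|^2+\sum_{t=0}^k\big(\|w(t+1)\|^2+\|v(t)\|^2\big)\Big).$$

Let $\mathcal J^\star(\theta)$ be the infimum of the gains of all decentralized policies. These may be nonlinear, time varying, and designed with knowledge of $\theta$.

**Definition 1 (Stabilizability margin).** The system $\theta$ is *blocked* if there are $A$-invariant subspaces $V_0\subset V_1\subset\mathbb R^p$ such that

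- the map induced by $A$ on $V_1/V_0$ has an eigenvalue of modulus at least one, and
- every station satisfies $\operatorname{range}B_i\subset V_0$ or $V_1\subset\ker C_i$.

The margin $\mu(\theta)$ is the operator norm distance from $\theta$ to the blocked real systems of the same dimensions.

This is a geometric form of the notion of an unstable quotient fixed mode [11]. The blocked systems form a closed set, by compactness of Grassmannians, so $\mu(\theta)>0$ exactly when $\theta$ is not blocked. For $N=1$ this means stabilizable and detectable. The next proposition is proved in Appendix A.

**Proposition 1.** For every system, $\mathcal J^\star(\theta)\ge1/\mu(\theta)$.

A *link* $e$ is a pair formed by an input coordinate and an output coordinate of the same station. It determines a column $\bar b_e$ of $B$ and a row $\bar c_e$ of $C$.

**Assumption 1.** The stations share a clock. They know an integer $n\ge2$ and a number $\Gamma\ge2$ such that $p\le n$, there are at most $n$ links, $\|\theta\|\le\Gamma$, and $\mu(\theta)\ge1/\Gamma$.

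The last bound plays the role of the stabilizing radius supplied to the algorithm of [1]. By Proposition 1, it holds whenever some decentralized policy has gain at most $\Gamma$.

**Remark 1.** We write $a\lesssim b$ if $a\le\Gamma^{n^c}b$ for an absolute constant $c$. Sums and products of polynomially many (in $n$) quantities that are uniformly $\lesssim1$ are again $\lesssim1$. Throughout, $g=1/(100\Gamma^2)$.

## III. Random Linear Feedbacks

Consider real $q\times q$ matrices

$$F(\ell)=F_0+\sum_{j=1}^d\ell_jb_jc_j,$$

where the $b_j$ are columns, the $c_j$ are rows, and $\ell$ is uniform on $[0,1]^d$. Let $R$ bound $\|F(\ell)\|$ on this cube. Define

$$\chi(z;\ell)=\det(z-F),\quad X=\operatorname{adj}(z-F),\quad \nu_{ij}=c_iXb_j,\quad H(z)=\max_{\ell\in[0,1]^d}|\chi(z;\ell)|.$$

The zeros of $H$ are the fixed modes.

Both $\chi$ and $X$ are affine in each $\ell_j$. The rank one update formulas show that $\partial_j\chi=-\nu_{jj}$, and that $\nu_{ij}$ does not depend on $\ell_j$. Differentiating the resolvent gives

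$$\chi\,\partial_jX+\nu_{jj}X=Xb_jc_jX. \tag{3}$$

At a simple eigenvalue $\zeta$ we have $X=\chi'(\zeta)E_\zeta$. We call

$$|\partial_j\zeta|=|c_jE_\zeta b_j|=|\nu_{jj}(\zeta)/\chi'(\zeta)|$$

the *$j$-speed* of $\zeta$.

Our first observation is that eigenvalues cannot be fast on average, because a root locus is short. Integral geometry was used for condition numbers in [20].

**Lemma 1 (Root locus).** Fix all gains except $\ell_j$. Almost surely, every eigenvalue $\zeta$ with $\nu_{jj}(\zeta)\ne0$ is simple. For any disc of radius $\tau$, the expected sum of the $j$-speeds of the simple eigenvalues in it is at most $2\pi q\tau$.

*Proof.* Write $\chi=\chi_0-\ell_j\nu$ with $\nu=\nu_{jj}$. We may assume $\nu\not\equiv0$. Then $f=\chi_0/\nu$ is nonconstant, since $\deg\nu<q$.

The eigenvalues with $\nu(\zeta)\neq0$ solve $f(\zeta)=\ell_j$. They are simple unless $\ell_j$ is one of the finitely many critical values of $f$, and their speed is $1/|f'(\zeta)|$. All other simple eigenvalues have speed zero.

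By change of variables, the expected sum is at most the length inside the disc of the curve $\operatorname{Im}(\chi_0\bar\nu)=0$. This is a real algebraic curve of degree at most $2q$, so almost every line meets it at most $2q$ times. Crofton's formula states that length is half the integral of the number of intersections with lines. The lines meeting the disc have measure $2\pi\tau$, and the bound follows. ∎

**Lemma 2 (Separation).** Fix $j$ and $\epsilon,\tau>0$. Call an eigenvalue *fast* if it is simple and has $j$-speed at least $\epsilon$.

(a) Let $Z$ be a set of at most $k$ points that does not depend on $\ell_j$. The probability that a fast eigenvalue lies within $\tau$ of $Z$ is at most $2\pi qk\tau/\epsilon$.

(b) With probability at least $1-6\pi q^2\tau/\epsilon$, each fast eigenvalue is at distance at least $\tau/(16q)$ from all other eigenvalues.

*Proof.* Part (a) follows from Lemma 1 and Markov's inequality.

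For (b), assume $\nu\not\equiv0$, and apply (a) to the at most $3q$ roots of $\nu$ and of $\chi_0'\nu-\chi_0\nu'$. Let $\zeta$ be a fast eigenvalue at distance at least $\tau$ from them. The function $f'$ has at most $4q$ finite zeros and poles, with multiplicity. Hence $|f''/f'|\le8q/\tau$ on the disc $|z-\zeta|\le\tau/(16q)$.

On this disc $|\log(f'(z)/f'(\zeta))|\le1/2$, so $f'(z)/f'(\zeta)$ has positive real part. Integrating along segments gives $f(z)\ne f(\zeta)$ for $z\ne\zeta$. Thus $\chi=\nu\cdot(f-\ell_j)$ has no other root in the disc. ∎

The next lemma shows that every eigenvalue far from being fixed is moved by some single gain. It treats all gains at once, by a count in the spirit of the Schwartz–Zippel lemma [21].

**Lemma 3 (Mobility).** Let $G\ge2$ be an integer and $\tau\ge0$. With probability at least $1-dq/G$, no eigenvalue $\zeta$ satisfies both

$$\max_j|\nu_{jj}(\zeta)|\le\tau^q\qquad\text{and}\qquad H(\zeta)>(2G)^d\,2dq(2R)^{q-1}\tau. \tag{4}$$

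*Proof.* Condition on the fractional parts of the $G\ell_j$. Then $\ell$ is uniform on a grid with $G$ points per axis and spacing $1/G$. Let $\mathcal B$ be the set of grid points having an eigenvalue that satisfies (4). Choose one such eigenvalue $\zeta(\ell)$ for each. Suppose $|\mathcal B|>dqG^{d-1}$.

Take $\ell\in\mathcal B$ and a direction $j$. Setting $\ell_j=0$ in $\chi(\cdot;\ell)$ gives a monic polynomial that depends only on the grid line through $\ell$ in direction $j$. Its modulus at $\zeta(\ell)$ is at most $\tau^q$, so it has a root within $\tau$ of $\zeta(\ell)$. Give $\ell$ the label formed by the line and this root. Each point receives $d$ labels, and at most $dqG^{d-1}$ different labels exist.

Repeatedly delete any point that is the only remaining holder of one of its labels. A label causes at most one deletion, so some points survive. Every survivor has, in every direction, a different survivor on the same line whose chosen eigenvalue is within $2\tau$ of its own.

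Start from a survivor with eigenvalue $\zeta$. Branch into the point itself and its partner in direction 1. Branch each of these in direction 2, and continue up to direction $d$. Each of the $2^d$ leaves has an eigenvalue within $2d\tau$ of $\zeta$. Since $|\chi'|\le q(2R)^{q-1}$ on $|z|\le R$, at every leaf

$$|\chi(\zeta;\ell)|\le2dq(2R)^{q-1}\tau.$$

An affine function bounded by $a$ at two points of $[0,1]$ that are at least $1/G$ apart is bounded by $2Ga$ on $[0,1]$. Apply this up the tree, in the variables $\ell_d,\dots,\ell_1$. The resulting bound on $H(\zeta)$ contradicts (4). ∎

For unrestricted feedbacks, these lemmas give polynomial bounds.

**Theorem 1 (Quantitative regularity).** Let $\|B\|,\|C\|\le1$. Let $L$ be a matrix of compatible size whose $d$ entries are independent and uniform on $[0,1]$, and let $0<\rho\le d^{-1/2}$. Suppose that, for all $z$ in a closed set $\Omega\subset\mathbb C$,

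$$\sigma_p\big([z-A,\ B]\big)\ge\mu_0,\qquad \sigma_p\left(\begin{bmatrix}z-A\\C\end{bmatrix}\right)\ge\mu_0>0.$$

Then the eigenvalues of $A+\rho BLC$ in $\Omega$ are almost surely simple, and

$$\mathbb E\sum_{\lambda\in\Omega}\|E_\lambda\|\le\frac{4\pi pd\,(\|A\|+1)}{\rho\mu_0^2}.$$

With probability at least $1-\delta$, each of them is at distance at least $\rho\mu_0^2\delta/(700p^3d^{3/2})$ from all other eigenvalues.

*Proof.* For $z\in\Omega$, the map $C$ is injective on $\ker(z-A)$, and $B$ maps onto the cokernel of $z-A$. Choose a complex $L_0$ such that $BL_0C$ induces an isomorphism from the kernel to the cokernel. Then $z-A-\epsilon BL_0C$ is invertible for small $\epsilon\neq0$, so $H(z)>0$. Lemma 3 with $\tau=0$ and $G\to\infty$, together with Lemma 1, gives simplicity.

Let $\phi,\xi$ be unit left and right eigenvectors for $\lambda\in\Omega$. From $\phi(\lambda-A)=\rho\phi BLC$ and $\|\rho L\|\le1$ we get $\|\phi B\|\ge\mu_0/\sqrt2$. Likewise $\|C\xi\|\ge\mu_0/\sqrt2$. The $d$ speeds of $\lambda$ are the moduli of the entries of $\rho CE_\lambda B$. This matrix has Frobenius norm at least $\rho\mu_0^2\|E_\lambda\|/2$.

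Summing Lemma 1 over $j$, with the disc $|z|\le\|A\|+1$, proves the expectation bound. Moreover, some speed of $\lambda$ is at least $\epsilon=\rho\mu_0^2/(2\sqrt d)$. Lemma 2(b), applied for every $j$ with $\tau=\epsilon\delta/(6\pi p^2d)$, gives the gap. ∎

For $C=I$ and $\Omega=\{|z|\ge1\}$, a positive $\mu_0$ exists exactly when $[A,B]$ is stabilizable, which is the setting of [1].

We now return to (1) under Assumption 1. Following [9], [10], we use periodic gains, with period $m=2n^2$. A *channel* $j$ is a link $e$ together with a phase $t_j\in\{0,\dots,m-1\}$. There are $d\le2n^3$ channels. At times $t\equiv t_j\pmod m$, channel $j$ adds $\ell_j$ times its output coordinate to its input coordinate. Put

$$D_t=A+\sum_e\ell_{(e,t)}\bar b_e\bar c_e,\qquad D=D_{m-1}\cdots D_0,$$

$$\gamma_j=\bar c_eD_{t_j-1}\cdots D_0,\qquad \beta_j=D_{m-1}\cdots D_{t_j+1}\bar b_e.$$

For a simple eigenvalue $\lambda$ of $D$, define the *residues* $r_{ij}(\lambda)=\gamma_iE_\lambda\beta_j$.

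Let $\mathbf 1_t$ be the standard basis of $\mathbb R^m$, indexed modulo $m$. The block cyclic matrix $F=\sum_t\mathbf 1_{t+1}\mathbf 1_t'\otimes D_t$ has the form studied above, with

$$q=mp,\qquad R=2n\Gamma^2,\qquad b_j=\mathbf 1_{t_j+1}\otimes\bar b_e,\qquad c_j=\mathbf 1_{t_j}'\otimes\bar c_e.$$

Its characteristic polynomial is $\chi(z)=\det(z^m-D)$.

Suppose $\lambda=\zeta^m\neq0$ is simple, with right and left eigenvectors $\xi,\phi$. The eigenvectors of $F$ for $\zeta$ have blocks $\zeta^{-t}D_{t-1}\cdots D_0\xi$ and $\zeta^{t-m}\phi D_{m-1}\cdots D_t$. Therefore

$$r_{ij}(\lambda)=m\,\zeta^{m-1+t_i-t_j}\,\nu_{ij}(\zeta)/\chi'(\zeta). \tag{5}$$

The following lemma, proved in Appendix B, is the only place where the margin is used.

**Lemma 4 (No nearly fixed modes).** If $1-4g\le|\zeta|\le R$, then $H(\zeta)\gtrsim1$.

Let $\mathcal U$ be the set of eigenvalues of $D$ of modulus at least $1-4g$. Let $W=\Gamma^{n^{c_1}}$, for an absolute constant $c_1$ to be chosen.

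**Proposition 2 (Closed-loop structure).** With probability at least $1-2^{-n-1}$, there are numbers $\kappa_{ij}\ge0$ such that for all $\lambda\in\mathcal U$ and all channels $i,j,k$:

(a) $\lambda$ is simple, its distance to the other eigenvalues is $\gtrsim1$, and $\max_j|r_{jj}(\lambda)|\gtrsim1$;

(b) $|r_{ij}(\lambda)|\lesssim\kappa_{ij}$ and $\kappa_{ij}\kappa_{jk}\lesssim\kappa_{ik}$;

(c) if $|r_{jj}(\lambda)|\ge1/(2W)$, then $|r_{ij}(\lambda)|\gtrsim\kappa_{ij}$.

Only the constant in (c) depends on $c_1$.

*Proof.* We exclude polynomially many events. Their total probability is at most $2^{-n-1}$ for suitable choices of $G\lesssim1$ and of thresholds $\tau\gtrsim1$.

By Lemmas 3 and 4, each eigenvalue $\zeta$ of $F$ with $|\zeta|\ge1-4g$ has $|\nu_{jj}(\zeta)|\gtrsim1$ for some $j$. It is simple by Lemma 1. Its $j$-speed is $\gtrsim1$, because $|\chi'(\zeta)|\lesssim1$. By Lemma 2(b), its distance to the other eigenvalues is $\gtrsim1$, and so $|\chi'(\zeta)|\gtrsim1$. Part (a) follows from (5) and the factorization of $\zeta^m-\tilde\lambda$ over the $m$-th roots of another eigenvalue $\tilde\lambda$ of $D$.

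Set $\kappa_{ij}=\|\nu_{ij}\|_1$, viewing $\nu_{ij}$ as a polynomial in $z$. Then (5) gives the first bound in (b). By (3),

$$\nu_{ij}\nu_{jk}=\chi\,\partial_j\nu_{ik}+\nu_{jj}\nu_{ik}.$$

Since $\nu_{ik}$ is affine in $\ell_j$, the values of $\ell_j$ with $\|\nu_{ik}\|_1<\tau\|\partial_j\nu_{ik}\|_1$ form a set of diameter at most $2\tau$. Outside it, $\|\nu_{ij}\nu_{jk}\|_1\lesssim\kappa_{ik}$, and (2) completes (b).

For (c), we may assume $\nu_{ij}\not\equiv0$. Its roots do not depend on $\ell_j$. The hypothesis and (5) give $\zeta$ a $j$-speed $\gtrsim1$. So Lemma 2(a) keeps $\zeta$ at distance $\gtrsim1$ from those roots. Now use (2) and (5). ∎

The numbers $\kappa_{ij}$ replace the graph of nonzero transfer functions, and (b) is a quantitative transitivity. The algorithm never estimates them.

For $\lambda\in\mathcal U$, let

$$Q_\lambda(z)=\prod_{\tilde\lambda\ne\lambda}\frac{z-\tilde\lambda}{\lambda-\tilde\lambda},$$

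where the product runs over the other eigenvalues of $D$, with multiplicity. Then $Q_\lambda(D)=E_\lambda$ and $\|Q_\lambda\|_1\lesssim1$. Fix $c_1$ so that, on the event of Proposition 2,

$$\|\det(\cdot-D)\|_1\le W,\qquad \|Q_\lambda\|_1\le W/2,\qquad \max_j|r_{jj}(\lambda)|\ge2/W. \tag{6}$$

## IV. Closed-loop Identification

Let $\eta=\Gamma^{-n^{c_2}}$ and $\Lambda=\eta^{-2n}$, for a sufficiently large absolute constant $c_2$. Constants in $\lesssim$ may depend on $c_1$, but **never on $c_2$**. Write $a\approx b$ for $|a-b|\lesssim\eta^{1/n}$.

Divide time into *rounds* of $m$ steps. In each round, channel $j$ reads its output coordinate at its phase, and may add an extra input at that time. Without noise or extra inputs, a round starting at $x$ gives the reading $\gamma_jx$ and ends at $Dx$. An extra input $u$ of channel $j$ adds $\beta_ju$ to the final state.

The experiment consists of $S=200n^4$ *slots* of $2n+1$ rounds. Its length is

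$$T=S(2n+1)m\le10^3n^7.$$

We suppose that $\|x(0)\|$, $\|w(t)\|$ and $\|v(t)\|$ are at most $\Gamma$ for $t\le T$.

As in random access protocols [22], each channel is *active* in each slot independently, with probability $\pi_0=1/(20n^3)$. A slot is *solo* for a channel if that channel alone is active in it.

For a given channel, let a slot score $+1$ if it is solo, $-1$ if the channel is active but not alone, and $0$ otherwise. The first two cases have probabilities at least $0.9\pi_0$ and at most $0.1\pi_0$. Hence $\mathbb E\,3^{-\text{score}}\le1-0.4\pi_0$, and the total score is nonpositive with probability at most $e^{-4n}$. So, except with probability $2n^3e^{-4n}\le2^{-n-1}$, every channel has a solo slot, and its solo slots are a strict majority of its active slots.

Let $\mathcal G$ be the intersection of this event with that of Proposition 2. From now on we work on $\mathcal G$.

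We use geometrically growing pulses, as in [2]. In the first round of slot $s$, each active channel applies the extra input $\Lambda^s$. Every channel $j$ divides its next $2n$ readings by $\Lambda^s$, and records them as $y_{j,s}[0],\dots,y_{j,s}[2n-1]$. The initial state, the noise and the earlier pulses pass through at most $T$ maps of norm at most $R$. Therefore

$$\Big|y_{j,s}[k]-\sum_{i\text{ active in }s}\gamma_jD^k\beta_i\Big|\lesssim\eta^{2n}. \tag{7}$$

Let $h_j[k]$ be a median of $y_{j,s}[k]$ over the active slots of $j$, or zero if there are none. By the majority property,

$$|h_j[k]-\gamma_jD^k\beta_j|\lesssim\eta^{2n}. \tag{8}$$

A polynomial $\alpha=\sum_l\alpha_lz^l$ acts on sequences by $(\alpha*y)[k]=\sum_l\alpha_ly[k+l]$. As in Prony's method, channel $j$ computes

$$P_j\in\arg\min\Big\{\max_{0\le k<n}|(P*h_j)[k]|:\ P\text{ real and monic},\ \deg P=n,\ \|P\|_1\le W\Big\}. \tag{9}$$

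It lists the $n$ roots of $P_j$, all of modulus at most $W$. For each root $\hat\lambda$ with $|\hat\lambda|\ge1-2g$, it looks for a complex polynomial $\alpha$ of degree less than $n$ satisfying the convex constraints

$$\|\alpha\|_1\le W,\qquad\alpha(\hat\lambda)=1,\qquad \big|\big(((z-\hat\lambda)\alpha)*y_{j,s}\big)[k]\big|\le\eta\quad(s\le S,\ 0\le k<n). \tag{10}$$

If these are feasible, it picks any solution and sets $\hat r=(\alpha*h_j)[0]$. If $|\hat r|\ge1/W$, the tuple $a=(j,\hat\lambda,\alpha,\hat r)$ is a *claim*.

The constraints use all slots. Thus $\alpha$ isolates one mode in the responses to every channel's pulses, without knowing who sent them.

**Lemma 5 (Local identification).**

(a) For every claim $a=(j,\hat\lambda,\alpha,\hat r)$ there is $\lambda_a\in\mathcal U$ with $\hat\lambda\approx\lambda_a$ and $\hat r\approx r_{jj}(\lambda_a)$. In particular, $|r_{jj}(\lambda_a)|\ge1/(2W)$. For every channel $i$ and every polynomial $f$ with $\deg f\le10^3n^7$ and $\|f\|_1\le W$,

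$$\gamma_j\alpha(D)f(D)\beta_i\approx f(\lambda_a)\,r_{ji}(\lambda_a). \tag{11}$$

(b) Every eigenvalue of $D$ of modulus at least $1-g$ equals $\lambda_a$ for some claim $a$.

*Proof.* Let $\alpha$ be any solution of (10). Applying (7) in a solo slot of $i$ gives

$$|\gamma_j\alpha(D)(D-\hat\lambda)D^k\beta_i|\lesssim\eta$$

for $k<n$. By the Cayley–Hamilton theorem, the same holds for $k\le10^3n^7$. Dividing $f-f(\hat\lambda)$ by $z-\hat\lambda$, we obtain

$$\big|\gamma_j\alpha(D)f(D)\beta_i-f(\hat\lambda)\,\gamma_j\alpha(D)\beta_i\big|\lesssim\eta. \tag{12}$$

Also, $\hat r\approx\gamma_j\alpha(D)\beta_j$ by (8).

(a) Take $i=j$ and $f=\det(\cdot-D)$ in (12). Since $f(D)=0$ and $|\hat r|\ge1/W$, we get $|\det(\hat\lambda-D)|\lesssim\eta$. Hence $\hat\lambda\approx\lambda_a$ for an eigenvalue $\lambda_a$, which lies in $\mathcal U$ when $c_2$ is large.

Next take $f=Q_{\lambda_a}$. The first term in (12) is $\alpha(\lambda_a)r_{ji}(\lambda_a)$, and both $\alpha(\lambda_a)$ and $Q_{\lambda_a}(\hat\lambda)$ are $\approx1$. Thus $\gamma_j\alpha(D)\beta_i\approx r_{ji}(\lambda_a)$. Substituting this into (12) proves (11), and the case $i=j$ gives the assertion on $\hat r$.

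(b) Given $\lambda$, choose $j$ with $|r_{jj}(\lambda)|\ge2/W$. The polynomial $z^{n-p}\det(z-D)$ is admissible in (9). By (8), it follows that $|\gamma_jP_j(D)D^k\beta_j|\lesssim\eta^{2n}$ for $k<n$. Hence

$$|P_j(\lambda)r_{jj}(\lambda)|=|\gamma_jP_j(D)Q_\lambda(D)\beta_j|\lesssim\eta^{2n}.$$

So $P_j$ has a root with $|\hat\lambda-\lambda|\lesssim\eta^2$, and $|\hat\lambda|\ge1-2g$.

We have $(D-\hat\lambda)Q_\lambda(D)=(\lambda-\hat\lambda)E_\lambda$. By (6) and (7), the polynomial $Q_\lambda/Q_\lambda(\hat\lambda)$ therefore satisfies (10), with residuals $\lesssim\eta^2$. For whichever solution the channel picks, (12) with $f=Q_\lambda$ gives $\hat r\approx r_{jj}(\lambda)$. So a claim is made, and $\lambda_a=\lambda$ by Proposition 2(a). ∎

## V. Stabilization Algorithm

After the experiment, each channel uses $\alpha$ twice: first to measure the claimed mode, and then to shape an input that cancels it. Every station runs the following procedure independently for each of its channels.

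---

**Algorithm 1: Decentralized Stabilization** (channel $j$; input $n,\Gamma$)

1. Draw $\ell_j$ uniformly from $[0,1]$. Apply this gain in every round from now on.
2. Draw the active slots, perform the experiment of Section IV, and compute the claims by (9) and (10).
3. From time $T$, repeat a cycle of $2nS$ *blocks* of $2n$ rounds each. The blocks are indexed lexicographically by $(s,l,\omega)$, with $1\le s\le S$, $1\le l\le n$, $\omega\in\{1,2\}$.
4. In block $(s,l,\omega)$, apply no extra input unless $j$ was active in slot $s$ and its $l$-th root gave a claim $(j,\hat\lambda,\alpha,\hat r)$. In that case:
   - take the readings $y[0],\dots,y[n-1]$ in rounds $0,\dots,n-1$, and form $\hat y=\sum_k\alpha_ky[k]$;
   - for $0\le k<n$, apply the extra input $-\omega\operatorname{Re}\big(\hat\lambda^{2n}\alpha_k\hat y/\hat r\big)$ in round $2n-1-k$.

---

For a claim $a$, put $\phi_a=\gamma_j\alpha(D)$ and $\xi_a=\alpha(D)\beta_j/\hat r$. Without noise, a block multiplies the state by

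$$D^{2n}-\frac\omega2\sum_a\hat\lambda_a^{2n}\,\xi_a\phi_a. \tag{13}$$

The sum runs over the claims used in the block and, as separate terms, their complex conjugates. Conjugates also satisfy Lemma 5(a), so we call them claims too.

The matrix $\xi_a\phi_a$ can be far from $E_{\lambda_a}$, since $\xi_a$ may have large components along modes that channel $j$ cannot see. The next lemma shows that these components contribute almost nothing to any closed chain of interactions.

**Lemma 6 (Closed chains).** Let $a_1,\dots,a_k$ be claims, with $a_{k+1}=a_1$. Let $k$ and the nonnegative integers $k_1,\dots,k_k$ be at most $800n^7$. Then

$$\prod_{t=1}^k\phi_{a_t}D^{k_t}\xi_{a_{t+1}}\approx\begin{cases}\lambda^{k_1+\dots+k_k}&\text{if all }\lambda_{a_t}\text{ equal }\lambda,\\0&\text{otherwise.}\end{cases}$$

*Proof.* Let $j_t,\lambda_t,\alpha^{(t)}$ be the channel, eigenvalue and polynomial of $a_t$. By (11),

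$$\phi_{a_t}D^{k_t}\xi_{a_{t+1}}\approx\lambda_t^{k_t}\,\alpha^{(t+1)}(\lambda_t)\,\frac{r_{j_tj_{t+1}}(\lambda_t)}{r_{j_{t+1}j_{t+1}}(\lambda_{t+1})}. \tag{14}$$

Both sides have modulus $\lesssim1$, so it suffices to evaluate the product of the right sides.

Suppose all eigenvalues agree. Then $\alpha^{(t+1)}(\lambda_t)\approx1$. The ratios of residues multiply to one, because the matrix $(r_{ij}(\lambda))$ has rank one. This proves the first case.

Otherwise, rotate the indices so that $\lambda_1\ne\lambda_2$. The first factor has modulus $\lesssim|\alpha^{(2)}(\lambda_1)|$. By Proposition 2(b), the product of the others has modulus

$$\lesssim\kappa_{j_2j_3}\cdots\kappa_{j_kj_1}\lesssim\kappa_{j_2j_1}.$$

Since $|r_{j_1j_1}(\lambda_1)|\ge1/(2W)$, Proposition 2(c) gives $\kappa_{j_2j_1}\lesssim|r_{j_2j_1}(\lambda_1)|$. The whole product thus has modulus

$$\lesssim\big|\alpha^{(2)}(\lambda_1)\,r_{j_2j_1}(\lambda_1)\big|=\big|\gamma_{j_2}\alpha^{(2)}(D)Q_{\lambda_1}(D)\beta_{j_1}\big|.$$

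This is $\approx0$ by (11) for the claim $a_2$, because $Q_{\lambda_1}(\lambda_2)=0$. ∎

Let $\Phi$ be the product of the matrices (13) over one cycle. Let $\Phi_*$ be the same product with each $\hat\lambda_a^{2n}\xi_a\phi_a$ replaced by $\lambda_a^{2n}E_{\lambda_a}$. Both have norm $\lesssim1$.

The factors of $\Phi_*$ are polynomials in $D$. Consider a claim arising from the $l$-th root of channel $j$, and let $s$ be a solo slot of $j$. The blocks $(s,l,1)$ and $(s,l,2)$ contain only this claim and its conjugate. The first annihilates the mode $\lambda_a$ if it is real. The second annihilates $\lambda_a$ and $\bar\lambda_a$ if it is not. On the remaining generalized eigenspaces, $\Phi_*$ is a positive power of $D$. So Lemma 5(b) gives

$$|\lambda_{\max}(\Phi_*)|\le1-g.$$

Now expand $\operatorname{tr}\Phi^k$ and $\operatorname{tr}\Phi_*^k$ for $1\le k\le p$. Each has at most $(1+2d)^{2nSp}\lesssim1$ terms. The terms containing no claim coincide. Every other term of $\operatorname{tr}\Phi^k$ is a closed chain as in Lemma 6, multiplied by factors $-\omega\hat\lambda_a^{2n}/2$. The value given by that lemma is exactly the trace of the corresponding product of projectors and powers of $D$. Hence

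$$\operatorname{tr}\Phi^k\approx\operatorname{tr}\Phi_*^k,\qquad 1\le k\le p.$$

By Newton's identities, corresponding coefficients of the two characteristic polynomials are $\approx$ equal. Every eigenvalue of $\Phi$ is therefore at distance $\lesssim\eta^{1/n^2}$ from an eigenvalue of $\Phi_*$. For large $c_2$, this gives $|\lambda_{\max}(\Phi)|\le1-g/2$.

On the circle $|z|=1-g/4$ we have

$$\|(z-\Phi)^{-1}\|\le\|z-\Phi\|^{p-1}/|\det(z-\Phi)|\lesssim1.$$

Cauchy's formula yields $\|\Phi^k\|\lesssim(1-g/4)^k$ for all $k\geq 0$.

The controllers keep no memory between blocks. Within a cycle, all states and inputs are linear functions, of norm $\lesssim1$, of the state at its start and of the noise during it. Summing the geometric series shows that the gain is $\lesssim1$. Finally, all signals during the experiment are $\lesssim\Lambda^S$. We have proved the main result.

**Theorem 2 (Stabilization).** There are absolute constants $c_1,c_2,c$ such that the following holds under Assumption 1. There is an event of probability at least $1-2^{-n}$, determined by $\theta$ and the stations' random draws, on which, for every initial state and all noise sequences bounded by $\Gamma$ up to time $T\le10^3n^7$:

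(a) $\|x(t)\|+\|u(t)\|\le\Gamma^{n^c}$ for all $t\le T$;

(b) from time $T$ on, Algorithm 1 is a fixed linear periodic decentralized policy that exponentially stabilizes (1) and has gain at most $\Gamma^{n^c}$.

The noise may be adversarial, and may depend on the stations' draws. For random noise, the failure probability increases by at most the probability that the bound $\Gamma$ is violated by time $T$. Since $T$ does not depend on $\Gamma$, heavy tails affect the pulse sizes but not the learning time, and no moments are required. The case $N=1$ gives finite time stabilization from noisy outputs for stabilizable and detectable systems.

The event in Theorem 2 is nonempty. Together with Proposition 1, this gives a statement about known systems as well.

**Corollary 1 (Optimal decentralized gain).** Let $n\ge2$ bound $p$ and the number of links. Then

$$\frac1{\mu(\theta)}\le\mathcal J^\star(\theta)\le\max\Big\{2,\ \|\theta\|,\ \frac1{\mu(\theta)}\Big\}^{n^c}.$$

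When $\mu(\theta)>0$, a linear periodic policy meets the upper bound.

The exponent must grow with the dimension, even for one station that knows the system.

**Example 1.** Let $U$ be the $p\times p$ upper shift and $0<\epsilon\le1$. Take $A=2I+\epsilon U$, $B=(0,\dots,0,\epsilon)'$ and $C=I$. The Gram matrix of the rows of $[z-U,\ B/\epsilon]$ is tridiagonal Toeplitz, with least eigenvalue

$$1+|z|^2-2|z|\cos\tfrac{\pi}{p+1}\ge\sin^2\tfrac\pi{p+1}.$$

Hence $\mu\ge\epsilon\sin\frac\pi{p+1}$.

Start from $x(0)=(1,0,\dots,0)'$ without noise. The $z$-transform of the first state coordinate is $z/(z-2)+\epsilon^p\hat u(z)/(z-2)^p$. For a square summable trajectory, its residue at $2$ must vanish. Cauchy's estimate on $|z-2|=1/2$ then gives $\|u\|_{\ell^2}\ge(2\epsilon)^{-p}$. Letting $\epsilon\to0$ shows that the exponent in Corollary 1 cannot be smaller than $p$.

## VI. Conclusion

We gave quantitative forms of the regularity produced by random feedbacks. They imply that an unknown system can be stabilized without communication in polynomial time. The cost is controlled by the same margin that limits controllers which know the system.

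The exponents are not optimized, and the pulses are far too large for practical use. The optimal learning time and the optimal exponent in Corollary 1 remain open. It would also be useful to obtain uniform bounds without a common clock, or without a known value of $\Gamma$.

## Appendix A: Proof of Proposition 1

Consider a blocked system under any decentralized policy. Compare two noiseless runs whose initial states differ by $\xi\in V_1$. By induction, the state difference stays in $V_1$: stations with $V_1\subset\ker C_i$ see the same outputs and act identically, while the others act inside $V_0$. Modulo $V_0$, the difference is therefore $A^t\xi$. For suitable $\xi$ this does not tend to zero. So some noiseless trajectory is not square summable.

Now let a policy have finite gain $\mathcal J$ on $\theta$, and let $\|\tilde\theta-\theta\|=\epsilon<1/\mathcal J$. A noiseless trajectory of $\tilde\theta$ under this policy is a trajectory of $\theta$ with

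$$\begin{bmatrix}w(t+1)\\v(t)\end{bmatrix}=(\tilde\theta-\theta)\begin{bmatrix}x(t)\\u(t)\end{bmatrix}.$$

Its energy on every horizon is thus at most $\mathcal J^2\|x(0)\|^2/(1-\epsilon^2\mathcal J^2)$. So $\tilde\theta$ is not blocked, and $\mu(\theta)\ge1/\mathcal J$. ∎

## Appendix B: Proof of Lemma 4

The proof is a quantitative version of the rank test of [8], applied to the cyclic system. Fix $\zeta$ with $1-4g\le|\zeta|\le R$. For a set $\mathcal S$ of stations, let

$$M_{\mathcal S}(z)=\begin{bmatrix}z-A&B_{\mathcal S}\\C_{\mathcal S^c}&0\end{bmatrix}.$$

**Step 1.** *For every $\mathcal S$, the $m$ matrices $M_{\mathcal S}(\omega\zeta)$, $\omega^m=1$, have in total at least $mp$ singular values that are $\gtrsim1$.*

Put $\epsilon=g/(5\Gamma)$ and $\tau=\epsilon^4/(12n\Gamma)$. Build an orthonormal basis of a real subspace $V$, starting from $V=\{0\}$. Whenever a column of $B_{\mathcal S}$, or the image under $A$ of a basis vector, is farther than $\tau$ from $V$, append its normalized orthogonal component. This stops within $p$ steps. Each basis vector is a combination of columns of $A^kB_{\mathcal S}$, $k<p$, with coefficients $\lesssim1$. Let $\Pi$ be the orthogonal projector onto $V$.

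*Case 1: $\|C_{\mathcal S^c}\Pi\|>\tau$.* Then $|cA^kb|\gtrsim1$ for some $k<p$, some row $c$ of $C_{\mathcal S^c}$, and some column $b$ of $B_{\mathcal S}$. Let $f(z)=c\operatorname{adj}(z-A)b$. From

$$cA^kb=\frac1{2\pi\mathrm i}\oint_{|z|=\Gamma+1}\frac{z^kf(z)}{\det(z-A)}\,dz$$

we get $\|f\|_1\gtrsim1$.

The points $\omega\zeta$ are at least $2/m$ apart. So all but at most $p$ of them are at distance at least $1/m$ from the roots of $f$, and there $|f|\gtrsim1$ by (2). Up to sign, $f$ is a minor of $M_{\mathcal S}$ of order $p+1$. Since $\|M_{\mathcal S}\|\lesssim 1$, we have $\sigma_{p+1}(M_{\mathcal S})\gtrsim1$ at these points. This suffices, as $(m-p)(p+1)\ge mp$.

*Case 2: $\|C_{\mathcal S^c}\Pi\|\le\tau$.* Replace $A$, $B_{\mathcal S}$, $C_{\mathcal S^c}$ by $A-(I-\Pi)A\Pi$, $\Pi B_{\mathcal S}$, $C_{\mathcal S^c}(I-\Pi)$. This changes $\theta$ by at most $3n\tau$. In orthonormal coordinates adapted to $V$, the modified $M_{\mathcal S}(z)$ is

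$$\begin{bmatrix}z-A_{11}&-A_{12}&\tilde B\\0&z-A_{22}&0\\0&\tilde C&0\end{bmatrix}. \tag{15}$$

We claim that $\|\phi[z-A_{11},\tilde B]\|\ge\epsilon^2$ for every complex unit row $\phi$ and every $|z|\ge1-4g$. Suppose not. Then $|z|\le\Gamma+1$. After multiplying by a phase, write $\phi=\phi_1+\mathrm i\phi_2$ with orthogonal real rows and $\|\phi_1\|\ge\|\phi_2\|$.

- If $\|\phi_2\|\ge\epsilon$, solve $\phi\Delta=\phi[z-A_{11},-\tilde B]$ separately in its real and imaginary parts. This gives a real $\Delta$ of norm at most $2\epsilon$. Adding it to $[A_{11},\tilde B]$ makes $z$ an uncontrollable eigenvalue.
- If $\|\phi_2\|<\epsilon$, then $\|\phi_1[z-A_{11},\tilde B]\|\le3\Gamma\epsilon$. The imaginary part gives $|\operatorname{Im}z|\le5\Gamma\epsilon$. The real part gives a real perturbation of norm at most $5\Gamma\epsilon$ that makes $\operatorname{Re}z$ an uncontrollable eigenvalue.

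Either way, a real perturbation of norm at most $g$ creates an uncontrollable eigenvalue of modulus at least $1-5g$. Dividing the whole transition matrix by $1-5g$ changes it by at most $8\Gamma g$. The resulting system is blocked, with $V_1=V$ and $V_0$ the reachable subspace of the stations in $\mathcal S$. Its distance from $\theta$ is at most $3n\tau+g+8\Gamma g<1/\Gamma$. This contradicts Assumption 1 and proves the claim.

The transposed argument shows that $\begin{bmatrix}z-A_{22}\\\tilde C\end{bmatrix}$ is bounded below by $\epsilon^2$. In that argument, $V_0=V$, and $V_1/V$ is the unobservable subspace of the perturbed pair.

In (15), restrict the first and third block columns to the orthogonal complement of the kernel of $[z-A_{11},\tilde B]$. Project the last two block rows onto the range of $\begin{bmatrix}z-A_{22}\\\tilde C\end{bmatrix}$. The result is a $p\times p$ block triangular matrix whose inverse has norm at most $2\Gamma/\epsilon^4$. Hence, for the original system,

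$$\sigma_p(M_{\mathcal S}(z))\ge\frac{\epsilon^4}{2\Gamma}-3n\tau=\frac{\epsilon^4}{4\Gamma}$$

at all $m$ points. This completes Step 1.

**Step 2.** *A small value of $H(\zeta)$ would contradict Step 1.*

The function $H$ is continuous and has finitely many zeros, so we may assume $H=H(\zeta)>0$. Evaluate $\chi$ and $X$ at $z=\zeta$. For a function $f$ on the cube, let $|f|_*$ be the maximum of its norm. If $f$ is affine in each variable, then $|\partial_jf|_*\le2|f|_*$.

An affine map from $[0,1]$ to a normed space has norm below $\delta$ times its maximum only on a set of diameter at most $2\delta$. Applying this one variable at a time gives

$$\mathbb P\big(\|f(\ell)\|<\delta^d|f|_*\big)\le2d\delta.$$

So there is a point $\ell$ at which each of the $d+2$ functions $\chi$, $X$, $c_jX$ has norm $\gtrsim$ its maximum. Fix such a point, and set

$$Y=\zeta-F(\ell),\qquad Z=\|Y^{-1}\|\ge H^{-1/q},\qquad \psi_j=|c_jX|_*/H.$$

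By (3),

$$\|Xb_j\|\,\|c_jX\|\le4H|X|_*,\qquad |\nu_{ij}|\,\|c_jX\|\le4H|c_iX|_*.$$

Consequently,

$$\|c_iY^{-1}\|\lesssim\psi_i,\qquad \|Y^{-1}b_j\|\,\psi_j\lesssim Z,\qquad |c_iY^{-1}b_j|\,\psi_j\lesssim\psi_i. \tag{16}$$

A cyclic shift of the phases permutes the coordinates of the cube and conjugates $F$ by a permutation. So $\psi_j$ depends only on the link of $j$, and takes at most $n$ values.

If $Z\le1$, then $H\ge1$ and we are done. Otherwise let $K=Z^{1/(n+1)}$. For some $0\le k\le n$, the interval $[K^k,K^{k+1})$ contains no $\psi_j$. Let $J=\{j:\psi_j\ge K^{k+1}\}$. Let $b_J$ collect the columns $b_j$ with $j\in J$, and let $c_{J^c}$ collect the rows $c_i$ with $i\notin J$. Define

$$M=\begin{bmatrix}Y&b_J\\c_{J^c}&0\end{bmatrix}.$$

Choose a unit vector $\xi$ with $\|Y^{-1}\xi\|=Z$. The vectors

$$\big(Y^{-1}(s\xi+b_Ju),\ -u\big),\qquad s\in\mathbb C,\ u\in\mathbb C^J,$$

form a subspace of dimension $|J|+1$. For a unit vector in it, (16) gives $|s|Z\lesssim1+Z/K^{k+1}$, and so $|s|\lesssim K^{-k-1}$. Its image under $M$ is

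$$\big(s\xi,\ \ s\,c_{J^c}Y^{-1}\xi+c_{J^c}Y^{-1}b_Ju\big),$$

which has norm $\lesssim1/K$, again by (16). Since $M$ has $q+|J|$ columns, $\sigma_q(M)\lesssim1/K$.

Column operations remove from $Y$ the terms $\ell_jb_jc_j$ with $j\in J$, and row operations remove the others. These operations have norm $\lesssim1$. Thus $\sigma_q(M_0)\lesssim1/K$, where $M_0$ is $M$ with $\zeta-F_0$ in place of $Y$.

The set $J$ consists of all phases of some set of links. The discrete Fourier transform in the phase therefore makes $M_0$ unitarily equivalent to the direct sum, over $\omega^m=1$, of the matrices

$$\begin{bmatrix}\omega\zeta-A&(\bar b_e)_{e\in J}\\(\bar c_e)_{e\notin J}&0\end{bmatrix}.$$

Let $\mathcal S$ contain the stations each of whose input coordinates belongs to a link in $J$. Any other station has an input coordinate with no link in $J$, so each of its output coordinates belongs to a link outside $J$. Hence each displayed matrix contains $M_{\mathcal S}(\omega\zeta)$ as a submatrix.

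Step 1 now gives $\sigma_q(M_0)\gtrsim1$. Therefore $K\lesssim1$, and $H\ge K^{-q(n+1)}\gtrsim1$. ∎
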